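\documentclass[amsmath,amssymb,pre]{revtex4}
\usepackage{url}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\M}{\mathsf{M}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{Determining and removing the resolution limit of the hierarchical map equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Whether a small module is detected should not depend on how large the rest of the network is. The two-level map equation fails this test, and the hierarchical map equation is the accepted remedy. The evidence for the remedy, however, consists of local updates and examples. We analyze its global minimum on arbitrary undirected networks. For networks made of cohesive modules, we derive a sharp condition on pairs of neighboring modules under which every optimal hierarchy recovers all modules exactly, whatever their number and wiring. No nested structure is needed. The condition also shows that a resolution limit survives, set by the number of links that leave a neighboring module. In unweighted networks with $C$ links between modules, cliques with nearly $\log C/\log\log C$ links can be lost although they are attached by a single link. The cause is the rule that a codebook lists either nodes or submodules, but never both. Without this rule, and with no added parameter, the map equation recovers cohesive modules of all sizes in every network. Its optimum then also restricts to an optimum on every sufficiently weakly coupled subnetwork, uniformly in the rest of the network.
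\end{abstract}

\maketitle

\section{Introduction}

Objective functions such as modularity \cite{NG} and the map equation \cite{RB08,review} choose the number of modules from the network itself. The usual price is a resolution limit: well-defined modules disappear when the network around them grows. Modularity can miss modules smaller than the square root of the number of links \cite{FB}. For stochastic block models on $N$ nodes, the corresponding scale is about $\sqrt N$ nodes \cite{P13}, and a nested prior lowers it to about $\ln N$ \cite{P14}. For the two-level map equation, Kawamoto and Rosvall \cite{KR} estimated that modules with $l$ links merge when $4^l/(l+1)$ falls below the cut size $C$, the number of links between modules.

As a remedy, they proposed the hierarchical map equation \cite{RB11}. They observed that an update inside a supermodule depends only on that supermodule, and they examined Sierpinski triangles, rings of cliques, and real networks. They concluded that the limit effectively disappears in networks with nested modules, and expected the two-level limit to persist otherwise. This remains the standard account \cite{docs}. Other remedies use a resolution parameter \cite{TDN}, change the Markov time \cite{SLB,VMT}, or replace the description length by a sum of local scores \cite{Li}.

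The update argument leaves the main question open. It takes the supermodules as given, although they depend on the whole network, and it assumes that the optimum keeps the true modules in one piece. To our knowledge, no theorem says which modules the global minimum contains. We therefore do not know whether the hierarchical map equation has a resolution limit, or whether any parameter-free compression of flow can avoid one.

In this paper, we answer both questions. We first show that no optimal hierarchy of any network splits a \emph{cohesive} set, such as a clique or a good expander with few outside links (Theorem~\ref{whole}). We then find the exact condition under which such sets are also kept apart (Theorems~\ref{recover} and \ref{converse}). It involves only two neighboring modules, and it holds automatically for modules of similar size. When it fails, the limit can be almost as large as the two-level estimate. Finally, we remove the limit by allowing one codebook to list both nodes and submodules (Theorems~\ref{mixed} and \ref{local}). All results concern global minima over hierarchies of unrestricted depth.

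\section{The hierarchical map equation}\label{setup}

We consider finite, connected, undirected networks without self-links. Links may have positive weights, and a number of links always means their total weight. Node $\alpha$ has degree $k_\alpha$, and $K=\sum_\alpha k_\alpha$. Logarithms are in base 2, and $f(x)=x\log x$.

A \emph{hierarchy} $\M$ is a finite tree, whose vertices are called codebooks, together with an assignment of each node to one codebook. A codebook has an entry of weight $k_\alpha$ for each node $\alpha$ that it holds. It also has an entry for each incident tree edge. The weight of that entry is the cut size of the edge, the number of links between the nodes on its two sides. The description length of a random walk is
\begin{align}
L(\M)=\frac1K\sum_A F(\text{entries of }A),\qquad F(w_1,\dots,w_r)=f\Big(\sum_j w_j\Big)-\sum_j f(w_j).\label{L}
\end{align}
The function $F$ is homogeneous of degree one and nondecreasing in each entry.

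We call $\M$ \emph{standard} if it is a single codebook, or if nodes are held only by leaves, no two of them adjacent. The node sets of these codebooks are the \emph{finest modules}, and the other codebooks are index codebooks. Rooting the tree at an index codebook turns Eq.~(\ref{L}) into the hierarchical map equation of Refs.~\cite{RB11,KR}. When no restriction is imposed, we call the hierarchy \emph{mixed}. An \emph{optimal} standard or mixed hierarchy minimizes $L$ in its class.

Deleting an empty leaf does not change $L$, and bypassing an empty codebook with two neighbors lowers it. A hierarchy is \emph{reduced} if neither step is possible within its class. There are finitely many reduced hierarchies, so optimal ones exist, and we take them to be reduced.

Equation (\ref{L}) does not refer to a root, so we may choose any codebook $o$ as the root. We often choose a \emph{median} for some weights on the nodes: a codebook such that each branch attached to it carries at most half of the total weight. Every tree has one.

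Each link follows a route in the tree between the codebooks that hold its ends. Its \emph{top} is the codebook on the route that is nearest to $o$. Let $l_A$ be the number of links with top $A$, and let $c_A$ be the cut size of the edge above $A$, with $c_o=0$. A link contributes to two entries of each codebook on its route, so the entries of $A$ sum to $2(l_A+c_A)$. Since $\sum_A l_A=K/2$,
\begin{align}
KL(\M)=2\Psi(\M)+K-\sum_\alpha f(k_\alpha),\qquad \Psi(\M)=\sum_A\psi(l_A,c_A),\label{Psi}
\end{align}
where
\begin{align}
\psi(l,c)=g(l,c)+c,\qquad g(a,z)=f(a+z)-f(z)=\int_0^a\log[\ee(z+r)]\,dr .
\end{align}
This is the link-count formulation of Ref.~\cite{KR}, written for an arbitrary tree and root. Minimizing $L$ is the same as minimizing $\Psi$.

The function $g$ increases with $z$ and satisfies $g(a+a',z)=g(a,z)+g(a',z+a)$. The function $\psi$ is concave in $c$, with $\partial\psi/\partial c=1+\log(1+l/c)\ge1$. We also use
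\begin{align}
\Gamma(a,a',z)=g(a,z+a')-g(a,z)=\int_0^a\log\Big(1+\frac{a'}{z+r}\Big)dr .\label{Gamma}
\end{align}
It is homogeneous of degree one, and it is symmetric and nondecreasing in $a$ and $a'$. Two useful values are $\Gamma(2,1,1)>1.24$ and $\Gamma(2,2,1)>2.09$.

\section{The resolution limit of the hierarchical map equation}\label{limit}

Consider a finest module that consists of two sets $S$ and $S'$. Let them have $l$ and $l'$ internal links and $c\ge c'$ boundary links, of which $a\le c'$ join them to each other. We can separate the sets by turning their codebook into an index codebook with two new leaves. By Eq.~(\ref{Psi}),
\begin{align}
\Delta\Psi=c+c'+g(l,c)+g(l',c')-g(l+l',c+c'-a).
\end{align}
The rest of the network does not appear. The worst case is $a=c'$, and the separation is then profitable exactly when
\begin{align}
G(S,S')\equiv g(l',l+c)-g(l',c')>c+c' .\label{pair}
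\end{align}
Since $G\ge\Gamma(l',l,c)$ and $\Gamma(2,2,1)>2$,
\begin{align}
\text{Eq.~(\ref{pair}) holds whenever } \min\{l,l'\}\ge2c>0 .\label{easy}
\end{align}

To pass from this update to the global minimum, we must know that the optimum does not cut through the modules. This is not automatic, because a single link between modules can cost a number of bits that grows with the network.

Let $S$ have $l>0$ internal links and $c$ boundary links. Let node $\alpha\in S$ have $d_\alpha$ internal links and $h_\alpha$ boundary links, and write $d_X$ and $h_X$ for the sums over $X\subset S$. For a split of $S$ into nonempty parts $X$ and $Y$, let $b$ be the number of links between the parts. Let $t_X$ be $h_X$ plus the number of links within $X$, so that $t_X+t_Y+b=l+c$. We call $S$ \emph{cohesive} if $l\ge2c$ and every split with $t_X\le t_Y$ satisfies
\begin{align}
b>\Gamma(t_X,t_Y,b)+h_X+\max\{h_X,\;2c\,t_X/l\}.\label{cohesive}
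\end{align}
Here $\Gamma-b$ is what a separate codebook for $X$ would save if only the links that touch $S$ were encoded, and the other terms are a margin for the boundary. Cohesion depends only on the links that touch $S$. Section~\ref{effects} gives simple criteria. For example, every clique of at least seven nodes with at most one boundary link per node is cohesive.

\begin{theorem}\label{whole}
In any network, every optimal standard or mixed hierarchy keeps each cohesive set within a single codebook.
\end{theorem}

The proof gathers the scattered nodes at a median of the tree, which lowers all affected cuts at once (see Sec.~\ref{Awhole} of the Appendix). The effect on a single cut is the idea behind the sets of Luccio and Sami \cite{LS}. The additional difficulty is that gathering nodes lengthens their codewords, by an amount that has no bound in terms of $S$ alone.

\begin{theorem}\label{recover}
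Suppose that a network is partitioned into cohesive modules, and that every two linked modules satisfy Eq.~(\ref{pair}). Then the finest modules of every optimal standard hierarchy are exactly these modules.
\end{theorem}

The proof is in Sec.~\ref{Asep}. By Eq.~(\ref{easy}), it is enough that each module has at least twice as many internal links as any of its neighbors has boundary links. The number of modules is arbitrary, and they may be wired as a ring, at random, or all to all. Nested structure is therefore not what protects the hierarchical map equation from the two-level limit.

Equation (\ref{pair}) came from one particular update, and one might hope that other updates rescue a module when it fails. In the worst case they do not.

\begin{theorem}\label{converse}
(a) Let $S$ and $S'$ be cohesive, with $c\ge c'>0$ and $G(S,S')<c+c'$. There is a weighted network made of copies of $S$ and $S'$ in which every optimal standard hierarchy merges each copy of $S'$ with a copy of $S$.

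(b) For every $\delta\in(0,1)$, there are unweighted networks made of equally many large and small cohesive cliques, with an arbitrarily large number $C$ of links between cliques, such that the following holds. Each small clique has one boundary link and at least
\begin{align}
(1-\delta)\frac{\log C}{\log\log C}\label{loglimit}
\end{align}
internal links, and every optimal standard hierarchy merges it with its neighbor. If the links within and between the large cliques may be weighted, Eq.~(\ref{loglimit}) can be replaced by $(\log C)/11$.
\end{theorem}

The proof is in Sec.~\ref{Aconv}. Apart from the case of equality, Eq.~(\ref{pair}) is thus necessary and sufficient for a family of cohesive modules to be resolved in every network built from them. For a small module next to a large one, $c'\ll l'\ll l$, the small module can be lost when
\begin{align}
l'\log\frac{\ee(l+c)}{l'}\lesssim c .\label{scaling}
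\end{align}
This is the resolution limit of the hierarchical map equation. Its scale is set by the boundary $c$ of the neighbor. The reason is that a new index codebook charges all traffic across that boundary, although almost none of it concerns the small module. The alternative is to list the small module in an existing index codebook, and in the networks of Theorem~\ref{converse} its link then costs about $\log C$ bits.

\section{Removing the resolution limit with mixed codebooks}\label{remove}

This mechanism suggests a repair. If the codebook of the large module may contain an entry for the small one, only the links of the small module pay for the extra step. The code is still uniquely decodable, because each codeword either names a node or names the next codebook. The description length is still Eq.~(\ref{L}), and no parameter is added. We take the modules of a mixed hierarchy to be the nonempty sets of nodes that share a codebook.

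Let $S$ be cohesive with $c>0$, and consider an optimal mixed hierarchy. By Theorem~\ref{whole}, one codebook $o$ holds all of $S$. With $o$ as the root, $l_o=l+c+R$, where $R$ is the number of links that use $o$ but do not touch $S$. Moving $S$ to a new leaf attached to $o$ gives
\begin{align}
\Delta\Psi=f(c+R)-f(l+c+R)+\psi(l,c)=c-\Gamma(l,R,c).\label{detach}
\end{align}
If $R\ge c$, this is at most $c-c\,\Gamma(2,1,1)<0$. Hence $R<c$. Two disjoint cohesive sets with $c\le c'$ cannot share a codebook either, since that would give $R\ge l'\ge2c$. We have proved the following.

\begin{theorem}\label{mixed}
In an optimal mixed hierarchy of any network, each cohesive set $S$ with $c>0$ lies in one codebook, and fewer than $c$ links use that codebook without touching $S$. Disjoint cohesive sets lie in different codebooks. In particular, any partition of a network into cohesive modules is recovered exactly, whatever their sizes, number, and wiring.
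\end{theorem}

A resolution limit is also understood as a disagreement between the analysis of a subnetwork and that of the full network \cite{TDN,KR}. We can bound this disagreement for subnetworks with arbitrary internal structure.

Let $S$ induce a connected subnetwork with conductance $\phi\in(0,1]$, so that every split has $b\ge\phi\min\{d_X,d_Y\}$. We say that its coupling is at most $\eta$ if $h_\alpha\le\eta d_\alpha$ for all $\alpha\in S$. Let $L_S$ be the map equation of the isolated subnetwork, and let $L_S^*$ be its minimum in the class considered. A hierarchy $\M$ of the full network induces a hierarchy $\M_S$ when we delete the nodes outside $S$ and reduce.

\begin{theorem}\label{local}
Let $S$ have coupling at most $\eta$, with $\epsilon=\eta/\phi<1/2$. Every optimal mixed hierarchy $\M$ of the full network satisfies
\begin{align}
L_S(\M_S)\le\frac{(1+\epsilon)L_S^*+4\eta\log(9/\eta)}{1-2\epsilon}.\label{localbound}
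\end{align}
The same holds for an optimal standard hierarchy, provided that no finest module holds more than half of the internal degree $d_S$.
\end{theorem}

The proof is in Sec.~\ref{Alocal}. Because $S$ has finitely many reduced hierarchies, $\M_S$ is \emph{exactly} optimal for $S$ once $\eta$ is below a threshold that depends only on $S$. At weak coupling, the mixed map equation thus gives a subnetwork the hierarchy that it could have received in isolation, at all levels and up to the choice of root, however large the surrounding network is.

\section{Effects of the resolution limit: cliques and the depth of the hierarchy}\label{effects}

The following criteria make the theorems easy to apply (see Sec.~\ref{Acrit} of the Appendix).

\begin{proposition}\label{criteria}
(a) Suppose that the random walk on the subnetwork $S$ has second largest eigenvalue at most $\lambda\ge0$, and that the coupling is at most $\eta$. Put $n=2l/\min_\alpha d_\alpha$. If $\eta+\lambda/2\le1/(\log n+15)$, then $S$ is cohesive.

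(b) An unweighted clique of $n\ge7$ nodes with at most one boundary link per node is cohesive.

(c) Attach $h$ nodes of degree one to each node of a clique of $n>4$ nodes. If $(n-1)/(\log n-2)<h\le n-1$, every optimal standard or mixed hierarchy splits the clique.
\end{proposition}

By (a), a clique with at most $(n-1)/(\log n+15)$ boundary links per node is kept whole in every network. By (c), this is false above $(n-1)/(\log n-2)$. For large cliques, cohesion is therefore asymptotically the weakest possible assumption in Theorem~\ref{whole}.

As an example, take cliques of seven nodes with at most one boundary link per node. The hierarchical map equation resolves any number of them in any wiring. The same holds for larger cliques of equal size, which proves the statement of Ref.~\cite{KR} about rings of cliques for $n\ge7$. Now place a seven-node clique with one boundary link next to a clique of 500 nodes with one boundary link per node. Then $G\simeq288$ and $c+c'=501$. By Theorem~\ref{converse}, there are networks of such pairs in which the hierarchical map equation loses every small clique. By Theorem~\ref{mixed}, the mixed map equation never loses one.

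Finally, the two-level estimate would apply if the optimum of a network without nested structure had only two levels. In large sparse networks it never does. Let $\log^*x$ be the number of times that the logarithm must be applied to $x$ to reach a value of at most one.

\begin{proposition}\label{depth}
Suppose that an optimal standard hierarchy of an unweighted network has $m\ge2$ finest modules, each with at most $E$ boundary links, where $E\ge2$. Rooted at any index codebook, it has depth at least $\log^*m-\log^*(4E)-1$.
\end{proposition}

The proof is in Sec.~\ref{Adepth}. The depth diverges even for randomly wired cliques, so additional levels are not in themselves evidence of nested organization.

\section{Conclusion}

We have determined the resolution limit of the hierarchical map equation at its global minimum. The limit of modularity is set by all links, and that of the two-level map equation by the links between modules. The limit of the hierarchical map equation is set by the boundary of a single neighbor, through Eq.~(\ref{pair}). It is absent for cohesive modules of similar size and can be logarithmic in the cut size for very unequal ones. Mixed codebooks remove it without a parameter.

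These results concern the objective function, and they do not guarantee that a search algorithm finds its minimum. They also leave in place the tendency of the map equation to split large sparse modules \cite{SLB}, which are not cohesive. We have not tested mixed codebooks on data. It remains open how much stronger the coupling may be when the links between modules are random and not adversarial.

\appendix
\section*{APPENDIX: PROOFS}

\subsection{Cohesive sets are never split}\label{Awhole}

We prove Theorem~\ref{whole}. Suppose that an optimal $\M$ spreads a cohesive set $S$ over several codebooks. Give $\alpha\in S$ the weight $d_\alpha/2+h_\alpha$, so that a part $X$ has weight $t_X+b/2$, and root the tree at a median $o$.

Let $X_A$ be the set of nodes of $S$ held at or below $A$, and let $\mathcal A$ be the set of all $A\ne o$ with $X_A\ne\emptyset$. This set is nonempty. For $A\in\mathcal A$, write $b_A,h_A,t_A,t'_A$ for the quantities $b,h_X,t_X,t_Y$ of the split with $X=X_A$. The choice of $o$ gives $t_A\le t'_A$, so
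\begin{align}
\sigma_A\equiv b_A-h_A-\Gamma(t_A,t'_A,b_A)>\max\{h_A,\,2c\,t_A/l\}.\label{sigma}
\end{align}
In particular, $b_A>2h_A$. Put $\sigma=\sum_{A\in\mathcal A}\sigma_A$.

Let $u_A$ be the number of links that touch $S$ and have top $A\ne o$. Then $u_A\le t_A$ for $A\in\mathcal A$, and $u_A=0$ otherwise. Put $u=\sum_Au_A$ and $\theta=u/l$. Every link counted in $u$ is counted in $t_A$ for some child $A$ of $o$, and $t_A\le d_{X_A}/2$ because $h_A<b_A/2$. Together with Eq.~(\ref{sigma}), this gives
\begin{align}
0\le\theta\le1,\qquad \sigma>2\theta c .\label{theta}
\end{align}

\emph{Gathering the set.} Let $\M_0$ be obtained by moving all nodes of $S$ to $o$, and mark its link counts with a superscript $0$. Only the terms of $\Psi$ for $o$ and $\mathcal A$ change. For $A\in\mathcal A$ we have $l_A^0=l_A-u_A$, $c_A^0\le c_A-(b_A-h_A)$, and $c_A\ge b_A$. We first lower $l_A$, and then lower $c_A$ using $\partial\psi/\partial c\ge1$:
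\begin{align}
\psi(l_A^0,c_A^0)-\psi(l_A,c_A)\le-g(u_A,b_A)-(b_A-h_A).\label{branch}
\end{align}
At the root, $l_o^0=l+c+R$ for some $R\ge0$, and $l_o=l_o^0-u$. The root term grows by
\begin{align}
g(u,l+c+R-u)=g(u,l+c-u)+\int_0^R\log\frac{l+c+r}{l+c+r-u}\,dr .
\end{align}
The integral is convex in $u$, vanishes at $u=0$, and equals $\Gamma_*\equiv\Gamma(l,R,c)$ at $u=l$. It is therefore at most $\theta\Gamma_*$. The first term, $f(l+c)-f(l+c-u)$, is concave in $u$ and vanishes at $u=0$. It is therefore at most $\sum_Ag(u_A,l+c-u_A)$. Moreover,
\begin{align}
g(u_A,l+c-u_A)-g(u_A,b_A)=\int_0^{u_A}\log\frac{l+c-r}{b_A+r}\,dr\le\int_0^{t_A}\log\frac{l+c-r}{b_A+r}\,dr=\Gamma(t_A,t'_A,b_A),
\end{align}
where the integrand is nonnegative because $l+c=t_A+t'_A+b_A$ and $t_A\le t'_A$. Adding these bounds gives
\begin{align}
\Psi(\M_0)-\Psi(\M)\le-\sigma+\theta\Gamma_* .\label{M0}
\end{align}

The term $\Gamma_*$ depends on the rest of the network and can be arbitrarily large. We cancel it with a second candidate. Let $\M_1$ be obtained from $\M_0$ by moving $S$ to a new leaf attached to $o$. As in Eq.~(\ref{detach}),
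\begin{align}
\Psi(\M_1)-\Psi(\M_0)=c-\Gamma_* .\label{M1}
\end{align}
In each of the following three cases, an admissible hierarchy is strictly better than $\M$, which is a contradiction.

\emph{Mixed hierarchies.} Both candidates are admissible, and
\begin{align}
(1-\theta)\Psi(\M_0)+\theta\Psi(\M_1)-\Psi(\M)\le-\sigma+\theta c<0 .
\end{align}

\emph{Standard hierarchies in which $o$ is an index codebook.} Here $\M_1$ is standard. The sets $X_A$ of the children of $o$ partition $S$, so $\sigma>c$ by Eq.~(\ref{sigma}). Hence $\Psi(\M_1)-\Psi(\M)\le-\sigma+c<0$.

\emph{Standard hierarchies in which $o$ is a leaf.} Here $\M_0$ is standard. The only neighbor $p$ of $o$ is an index codebook and belongs to $\mathcal A$. Let $\M_2$ be the standard hierarchy obtained from $\M_0$ by moving $S$ to a new leaf attached to $p$.

In $\M_2$, the edge between $o$ and $p$ has cut size at most $c_p^0+c$. Raising its two entries to this value cannot lower Eq.~(\ref{L}). The entries of $o$ then have the same sum as in $\M_1$, and the sum at $p$ is larger by $2c$. Thus
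\begin{align}
\Psi(\M_2)\le\Psi(\M_1)+\psi(l_p^0,c_p^0+c)-\psi(l_p^0,c_p^0).
\end{align}
By concavity, $\theta$ times the last difference is at most $\psi(l_p^0,c_p^0+\theta c)-\psi(l_p^0,c_p^0)$. Since $u\le t_p$, Eq.~(\ref{sigma}) gives $b_p-h_p>\theta c$. So Eq.~(\ref{branch}) for $A=p$ remains true with $c_p^0+\theta c$ in place of $c_p^0$, if we add $\theta c$ to its right-hand side. With Eqs.~(\ref{theta}), (\ref{M0}), and (\ref{M1}), we obtain
\begin{align}
(1-\theta)\Psi(\M_0)+\theta\Psi(\M_2)-\Psi(\M)\le-\sigma+2\theta c<0 .
\end{align}

\subsection{Separation of modules}\label{Asep}

\begin{lemma}\label{sep}
Let a finest module of an optimal standard hierarchy be the disjoint union of sets $S_1,\dots,S_r$, with $r\ge2$ and $l_i\ge2c_i$. Then each $S_i$ is linked to another of these sets. Moreover, if $c_1=\max_ic_i$, then $G(S_1,S_2)\le c_1+c_2$.
\end{lemma}

\emph{Proof.} The network is connected, so all $c_i$ and $l_i$ are positive. Root the tree at another codebook if there is one.

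Suppose that $S_i$ has no link to the rest of the module, which has $\bar l$ internal links and $\bar c$ boundary links. Then the module is not the whole network, and we can replace its leaf by two leaves with the same parent. This lowers $\Psi$, because $g$ is strictly increasing in its second argument:
\begin{align}
\psi(l_i+\bar l,c_i+\bar c)=c_i+\bar c+g(l_i,c_i+\bar c)+g(\bar l,c_i+\bar c+l_i)>\psi(l_i,c_i)+\psi(\bar l,\bar c).
\end{align}

For the second claim, turn the codebook of the module into an index codebook with leaves $S_1,\dots,S_r$. Let $z\ge c_1$ be the number of links that touch the module but are internal to no $S_i$. Then
\begin{align}
\Delta\Psi=\sum_ic_i-\sum_i\big[g(l_i,z+l_1+\dots+l_{i-1})-g(l_i,c_i)\big].
\end{align}
The bracket is nonnegative for $i=1$ and at least $G(S_1,S_2)$ for $i=2$. For $i\ge3$ it is at least $\Gamma(l_i,l_1,c_i)\ge c_i\Gamma(2,2,1)>c_i$. Hence $0\le\Delta\Psi\le c_1+c_2-G(S_1,S_2)$. $\square$

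To prove Theorem~\ref{recover}, note that each finest module is a union of the given modules, by Theorem~\ref{whole}. If it contains several, let $S_1$ be one with the largest boundary. By the lemma, $S_1$ is linked to another one, which we label $S_2$, and this pair violates Eq.~(\ref{pair}).

\subsection{Networks in which small modules are absorbed}\label{Aconv}

We prove Theorem~\ref{converse}. We use the standard spectral bound (see Ref.~\cite{AM}): if the random walk on a graph has second largest eigenvalue at most $\lambda$, then every split of the graph satisfies
\begin{align}
b\ge(1-\lambda)\frac{d_Xd_Y}{d_X+d_Y}.\label{spectral}
\end{align}
It follows from the Rayleigh quotient of the centered indicator function of $X$.

\emph{The networks.} Let $S$ and $S'$ be cohesive, with $D=c-c'>0$. In part (a) this inequality is automatic, by Eq.~(\ref{easy}). Take $m$ copies $S_i$ and $S'_i$, and let all $c'$ boundary links of $S'_i$ end in $S_i$. Join the $S_i$ according to a graph $H$ on $m$ vertices in which every degree is $D$. It has $Z=mD/2$ links. We assume that its random walk has second largest eigenvalue at most $\lambda\ge0$, and that $\lambda\log m\to0$ as $m\to\infty$.

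Let $\M$ be an optimal standard hierarchy. By Theorem~\ref{whole} and the first claim of Lemma~\ref{sep}, a finest module is either a single $S'_i$ or a union of blocks of the form $S_i$ or $S_i\cup S'_i$. Each block has at least $2c$ internal links and at most $c$ boundary links. By Eq.~(\ref{easy}) and the second claim of the lemma, no finest module contains two blocks. It remains to show that the number $s$ of separated pairs $(S_i,S'_i)$ is zero.

\emph{A bound for all trees.} Let $\M_\flat$ be the two-level hierarchy with modules $S_i\cup S'_i$. Compared with it, each separated pair lowers the leaf terms of $\Psi$ by
\begin{align}
\Delta=\psi(l+l'+c',D)-\psi(l,c)-\psi(l',c')=G+g(c',D)-2c' .
\end{align}
Root $\M$ at a median $o$ for the number of copies of $S$. For $m\ge3$ this is an index codebook. For each index codebook, write $l_A=u_A+c's_A$, where $u_A$ counts the links of $H$ and $s_A$ counts the separated pairs whose links have top $A$. Convexity gives $f(l_o)\ge f(Z)+(l_o-Z)\log(\ee Z)$. Summing over the index codebooks $A\ne o$,
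\begin{align}
\Psi(\M)-\Psi(\M_\flat)\ge-s\Delta+s_oc'\log(\ee Z)+\sum_A\big[\psi(l_A,c_A)-u_A\log(\ee Z)\big].\label{compare}
\end{align}

Suppose that $j\le m/2$ copies of $S$ lie below $A$, and put $x=j/m$. Then $s_A\le j$. If $j=0$, then $l_A=0$ and the bracket is nonnegative. Otherwise, Eq.~(\ref{spectral}) gives
\begin{align}
c_A\ge B_j\equiv(1-\lambda)Dj(1-x),\qquad u_A\le\frac{Dj-B_j}{2}\le\frac{Dj(x+\lambda)}{2},
\end{align}
and we have $1\le Z/B_j\le1/[(1-\lambda)x]$. Since $\psi(l_A,c_A)\ge B_j+u_A\log(\ee B_j)+s_Ag(c',B_j)$, the bracket is at least
\begin{align}
Dj\,[\chi(x)-o(1)]+s_Ag(c',B_j),\qquad \chi(x)=1-x-\frac x2\log\frac1x .
\end{align}
The $o(1)$ is uniform in $j$ because $\lambda\log m\to0$. The function $\chi$ decreases from $1$ to $1/4$ on $(0,1/2]$, so for large $m$ we may replace the factor $j$ by $s_A$. Equation (\ref{compare}) becomes $0\ge s(\Lambda-\Delta)$, where
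\begin{align}
\Lambda=\min\Big\{c'\log(\ee Z),\ \min_{1\le j\le m/2}\big(D[\chi(j/m)-o(1)]+g(c',B_j)\big)\Big\}.\label{Lambda}
\end{align}
It suffices to show that $\Lambda>\Delta$.

\emph{Part (a).} Let $H$ be complete with equal weights, so that we can take $\lambda=0$. Distribute the weight between two modules over pairs of nodes in proportion to $h_\alpha h_{\alpha'}$, which preserves every $h_\alpha$. Keep $S$ and $S'$ fixed and let $m\to\infty$. In Eq.~(\ref{Lambda}), the first term and the terms with $j>\sqrt m$ diverge. The others are at least $D+g(c',D)-o(1)$. Hence $\Lambda-\Delta\ge c+c'-G-o(1)>0$.

\emph{Part (b).} Let $S'$ be a clique of at least seven nodes with $c'=1$. It is cohesive by Proposition~\ref{criteria}(b). Suppose that $6\log m\le D\le(\log m)^3$. For large $m$, the minimum in Eq.~(\ref{Lambda}) is then $\log(\ee Z)$. Since $g(1,D)\le\log[\ee(D+1)]$,
\begin{align}
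\Lambda-\Delta\ge\log m-G,\qquad G=\int_0^{l'}\log\frac{l+c+r}{1+r}\,dr\le l'\log\frac{\ee(l+c+l')}{l'} .\label{Gbound}
\end{align}
Also, $C=Z+m$, so $\log C=(1+o(1))\log m$.

Marcus, Spielman, and Srivastava \cite{MSS} proved, by repeated 2-lifts of the complete bipartite graph, that for all $D\ge3$ and $k\ge1$ there is a simple $D$-regular graph on $2^kD$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt{D-1}$. Let $H$ be such a graph, with $D\to\infty$ and $\log m=\sqrt D/\log D+O(1)$. Then $\lambda\log m\to0$.

Let $S$ be a clique of $\lceil\sqrt D\log D\rceil$ nodes, with its $D+1$ boundary links spread as evenly as possible. It is cohesive by Proposition~\ref{criteria}(a), and $l+c=(\log m)^{2+o(1)}$. Choose $S'$ with $l'=(1-\delta/2+o(1))\log m/\log\log m$. Then Eq.~(\ref{Gbound}) gives $G\le(1-\delta/2+o(1))\log m$, as required.

For the weighted statement, let $H$ be complete with $D=6\log m$. Let $S$ be a clique of seven nodes in which each link weight and each $h_\alpha$ equals $c/7$. It is cohesive by Proposition~\ref{criteria}(b) and homogeneity, and $l=3c$. With $l'=(0.1+o(1))\log m$, we get $G\le(0.1+o(1))\log(241\ee)\log m<0.94\log m$.

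\subsection{Weakly coupled subnetworks}\label{Alocal}

We prove Theorem~\ref{local}. We may assume $c>0$. Put $V=2l+c$ and $J=c\log(2\ee V/c)$. Since $c\le2l\eta$ and $\eta<1/2$, we have $J\le2l\eta\log(9/\eta)$.

We use two facts about a codebook with total weight $W$. First, by Gibbs' inequality, $F(w)\le\sum_jw_j\beta_j$ for any lengths with $\sum_j2^{-\beta_j}\le1$, with equality for $\beta_j=\log(W/w_j)$. Second, adding a new entry of weight $a$, or raising an entry by $a$, increases $F$ by at most
\begin{align}
F(W,a)\le a\log[\ee(W+a)/a].\label{add}
\end{align}
This is at most $J$ when $a\le c$ and $W+a\le2V$.

Root $\M$ at a median $o$ for the weights $d_\alpha$ on $S$. In the standard case we can take $o$ to be an index codebook. Indeed, a median leaf must hold exactly half of the weight, and then its neighbor is also a median. Define $b_A$ and $h_A$ as in Sec.~\ref{Awhole}, with both zero if $X_A=\emptyset$. Then $h_A\le\epsilon b_A$.

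Let $W_A$ be the total weight of codebook $A$ in $\M$, and give each entry its optimal length. Let $\beta_\alpha$ be the length for node $\alpha$, and let $\beta_A$ be the sum of the two lengths for the edge above $A$. Put
\begin{align}
Q=\sum_{A\ne o}b_A\beta_A,\qquad P=Q+\sum_{\alpha\in S}d_\alpha\beta_\alpha,\qquad U=\sum_{\alpha\in S}h_\alpha\beta_\alpha .
\end{align}
These lengths also give a code for the isolated subnetwork, so $P\ge2l\,L_S(\M_S)$.

Let $\M^*$ be optimal for the isolated subnetwork, with a median $o^*$ for the same weights. Form $\M'$ by joining $o$ to $o^*$ with a tree edge and moving the nodes of $S$ to their places in $\M^*$. In the standard case, if $o^*$ is a leaf with a neighbor, join $o$ to that neighbor instead. Then $\M'$ is admissible. We bound $K[L(\M')-L(\M)]$ in three parts.

\emph{The old entries.} The entries for the nodes of $S$ disappear, and the cut above $A$ falls by at least $b_A-h_A\ge0$. With the old lengths, the change is at most $-P-U+\epsilon Q$.

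\emph{The new entry at $o$.} It has weight $c$, and the other entries of $o$ now sum to at most $W_o$. By Eq.~(\ref{add}), it costs at most $J+c\max\{0,\log(W_o/V)\}$. If $A'$ is the parent of $A$, then $\beta_A\ge\log(W_{A'}/W_A)$. So $\beta_\alpha$, plus the sum of $\beta_A$ along the path from $\alpha$ to $o$, is at least $\log(W_o/k_\alpha)\ge\log(W_o/V)$. Multiplying by $h_\alpha$ and summing over $S$ shows that the new entry costs at most $J+U+\epsilon Q$.

\emph{The codebooks of $\M^*$.} Only links that touch $S$ use them, so their totals are at most $2V$. Each entry is at most $1+\epsilon$ times its value in the isolated subnetwork, with at most three exceptions. One is the new entry of weight $c$. The others are the two entries for the edge at $o^*$ when we join at its neighbor, and they grow by at most $c$. By monotonicity, homogeneity, and Eq.~(\ref{add}), these codebooks cost at most $2l(1+\epsilon)L_S^*+3J$.

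The three parts have a nonnegative sum because $\M$ is optimal. With $Q\le P$, this gives $(1-2\epsilon)P\le2l(1+\epsilon)L_S^*+4J$, and Eq.~(\ref{localbound}) follows.

\subsection{Criteria for cohesion}\label{Acrit}

We prove Proposition~\ref{criteria}, using $\Gamma(a,a',z)\le a\log(1+a'/z)$ from Eq.~(\ref{Gamma}).

\emph{Part (a).} Scale the weights so that $2l=1$, and put $\kappa=\eta+\lambda/2$. Since $n\ge2$, we have $\kappa\le1/16$ and $2c/l\le4\eta\le1/4$. In particular, $l\ge2c$. Put $x=d_X$ and $y=1-x$. If $t_X\le t_Y$, then $x\le(1+2\eta)y$, so $1/n\le x\le9/17$. Equation (\ref{spectral}) gives $b\ge(1-\lambda)xy$, and therefore
\begin{align}
t_X\le x\Big(\frac x2+\kappa\Big),\qquad 1+\frac{t_Y}{b}\le\frac12+\frac{1+2\eta}{2(1-\lambda)x}\le\frac12+\frac{4}{7x}<\frac{2^{-1/4}}{x}.
\end{align}
With $\rho=\log(1/x)$, the right-hand side of Eq.~(\ref{cohesive}) is thus at most $x[(x/2+\kappa)\rho+2\eta]$, while $b\ge x(1-x-\lambda)$. It suffices that $\kappa(\rho+2)<1-2^{-\rho}(\rho+2)/2$. Since $\kappa\le1/(\rho+15)$, this follows from
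\begin{align}
(\rho+2)(\rho+15)<26\cdot2^{\rho}\qquad\text{for }\rho\ge\log(17/9).
\end{align}
At the left endpoint, the two sides are below $46.5$ and above $49.1$. Beyond it, the logarithmic derivative of the left-hand side is below $0.41<\ln2$.

\emph{Part (b).} Clearly $l\ge2c$. Let $j=|X|$ and $i=|Y|$. If $j>i$, then $t_X\le t_Y$ forces $t_X=t_Y$ and $h_X=0$, and the condition follows from the one with the parts exchanged. So let $j\le i$. We have $b=ij$ and
\begin{align}
h_X\le j,\qquad t_X\le\frac{j(j+1)}2,\qquad t_Y\le\frac{i(i+1)}2,\qquad \frac{2c}{l}\le\frac4{n-1},
\end{align}
and by monotonicity it is enough to check Eq.~(\ref{cohesive}) at these upper bounds. For $n=7$ and $j=1,2,3$, it holds with slack above $1.9$, $2.3$, and $0.5$. For $n=8$ and $j=1,\dots,4$, the slack is above $2.7$, $3.9$, $3.2$, and $0.5$.

For $n\ge9$ we have $i\ge5$, so $q=(i+1)/2\ge3$. The inequality $\ln(1+v)\le v/\sqrt{1+v}$ gives $(j+1)\ln(1+q/j)\le q$, and hence $\Gamma\le0.361\,j(i+1)$. The other two terms sum to at most $j[1+(n+2)/(n-1)]\le2.375\,j$. Finally, $0.361(i+1)+2.375<i$ for $i\ge5$.

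\emph{Part (c).} If one codebook holds the clique, take it as the root. It is the top of every link, so $\Psi\ge f(l+nh)\ge f(l)+nh\log(\ee l)$, where $l=n(n-1)/2$. The two-level partition into $n$ stars has
\begin{align}
\Psi=f(l)+n\psi(h,n-1)\le f(l)+n(n-1)+nh\log[2\ee(n-1)] .
\end{align}
This is smaller when $h\log(n/4)>n-1$.

\subsection{Depth of the optimal hierarchy}\label{Adepth}

We prove Proposition~\ref{depth}. Every index codebook $A$ has $l_A>0$. For the root, this follows from connectivity. Any other index codebook with $l_A=0$ could be contracted into its parent, which would save $\psi(0,c_A)=c_A>0$.

Hence two children $B$ and $B'$ of $A$ are joined by $a\ge1$ links. Put $y=c_B+c_{B'}-2a$ and $w=l_A+c_A\ge y+a$. Following the supermodule test of Ref.~\cite{KR}, insert a new index codebook above $B$ and $B'$. Optimality and Eq.~(\ref{Gamma}) give
\begin{align}
0\le\Delta\Psi=y-\Gamma(a,w-a-y,y)\le y-\log\frac{w}{y+a},
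\end{align}
so $w\le(y+a)2^y$.

Define $E_0=E$ and $E_{t+1}=8^{E_t}$. By induction, an index codebook of height $t$ has $l_A+c_A\le2E_{t-1}4^{E_{t-1}}\le E_t$, and therefore at most $2E_t$ children. If the depth is $\tau$, then $m\le\prod_{t=1}^{\tau}2E_t\le E_{\tau+1}$. Since $4E_{t+1}\le2^{4E_t}$, we obtain $\log^*m\le\tau+1+\log^*(4E)$.

\end{document}
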